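\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\diag}{\mathrm{diag}}

\title{\LARGE \bf The exact worst-case error of soft projections\\ under bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a soft projector built from noisy data approximates the projector onto a linear behavior.
Sasfi, Eising and D\"orfler bounded this error by the sum of a bias and a variance term.
For norm-bounded noise and nominal data that span the behavior, we determine the worst-case error exactly, in closed form in the norm induced by the control cost.
The resulting bound is strictly smaller than theirs for all nonzero noise.
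At noise-to-signal ratio $\rho<1$, their bound never falls below $\sqrt{\rho}$ after normalization, whereas the optimally tuned error is the positive root of $t^2(1+t)=2\rho^2$, and thus less than $\sqrt2\rho$.
We also show that the smallest worst-case error of any estimator is exactly $\min\{\rho,1/2\}$, and that for $\rho<1/2$ no subspace estimate attains it.
Finally, we compare their two control formulations without constraints or weights.
As $\rho\to0$, one of them is asymptotically optimal, while the other loses a factor $\sqrt2$.
\end{abstract}

\section{Introduction}
The finite trajectories of a linear time-invariant (LTI) system form a subspace, which is spanned by sufficiently rich noise-free data~\cite{willems}.
Data-enabled predictive control (DeePC)~\cite{coulson} optimizes over this span and relies on regularization when the data are noisy~\cite{bridging}.
Sasfi, Eising and D\"orfler~\cite{sasfi} observed that unconstrained DeePC with a quadratic regularizer applies a \textit{soft projector} to the desired trajectory.
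The same operator is used in signal processing~\cite{wax} and numerical linear algebra~\cite{frostig}.
Their main result~\cite[Thm.~1]{sasfi} bounds its distance from the true projector without reference to the system order.

That bound grows with the largest singular value of the nominal data, and it decays at best like the square root of the noise-to-signal ratio $\rho$.
Linear rates are known in neighboring settings.
Castelli~\cite{castelli} obtains one for soft projectors when the signal matrix has full column rank and the noise is Gaussian, with a factor equal to the cube of the condition number of the signal.
For the truncated singular value decomposition (SVD), Wedin's theorem~\cite{wedin} gives $\rho/(1-\rho)$ when $\rho<1/2$, and Luo, Han and Zhang~\cite[Thm.~5]{luo} give $2\rho$.
Truncation of noisy Hankel matrices of known order is analyzed in~\cite{preciado}, and Cram\'er--Rao-type limits for predictive control are derived in~\cite{he}.
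These results do not identify the worst-case error of the soft projector, its best tuning, or its exact loss relative to the best estimator.

We answer these three questions for norm-bounded noise and nominal data that span the behavior.
First, we replace the bound of~\cite{sasfi} by an equality.
It has a closed form when noise and error are measured with the weight of the control cost.
For the unweighted error under an arbitrary energy bound, it requires two scalar minimizations.
Second, for $\rho<1$ we find the optimal regularization weight, whose error is below $\sqrt2\rho$ however the nominal data are conditioned.
Third, we prove that the minimax error over all estimators is $\min\{\rho,1/2\}$.
As an application, we compare the worst-case errors of the two controllers of~\cite{sasfi} in the unconstrained, unweighted case.
This addresses part of a question left open there.
Our main tool is the S-lemma, whose use for noisy data is well established~\cite{vanwaarde,bisoffi}.
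A related worst-case analysis of regularization, for recovering a vector from linear measurements, appears in~\cite{foucart}.

Section~\ref{sec:prelim} fixes the setting and recalls the earlier bound.
Section~\ref{sec:soft} presents the exact error, the optimal tuning and the minimax result.
Section~\ref{sec:control} treats the control formulations, and Section~\ref{sec:case} shows that the worst cases occur for Hankel data.
The proofs for Sections~\ref{sec:soft} and~\ref{sec:control} are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Behaviors and weighted projections}
Consider an LTI system of order $n$ with $m$ inputs and $q-m$ outputs.
For $L$ at least the lag, its trajectories of length $L$ form a subspace $\mathcal B_L\subset\R^N$, $N=qL$, of dimension $d=mL+n$.
Let the columns of $B\in\R^{N\times d}$ be an orthonormal basis of $\mathcal B_L$.
For a weight $W\succ0$, write $\|x\|_W=\|W^{1/2}x\|_2$ and
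$$P_B^W=B(B^\top WB)^{-1}B^\top .$$
Following~\cite{sasfi}, unconstrained predictive control minimizes $\|w-r\|_W$ over $w\in\mathcal B_L$, where $r$ stacks the measured initial trajectory and the reference.
The minimizer is $w^\star_{\mathcal B}=P_B^WWr$.

For a square matrix $X$, we use the norm
\begin{align}\label{eq:norm}
|X|_W:=\|W^{1/2}XW^{1/2}\|_2=\max_{r\ne0}\frac{\|XWr\|_W}{\|r\|_W}.
\end{align}
Thus $|X-P_B^W|_W$ is the largest relative trajectory error caused by using $X$ in place of $P_B^W$.
Note that $\|X\|_2\le\|W^{-1}\|_2|X|_W$.
We omit the superscript $W$ when $W=I$, and $\sigma_i(\cdot)$ denotes the $i$-th largest singular value.

\subsection{Noisy data}
The data matrix is $H=BS+E\in\R^{N\times D}$, with nominal part $BS$ and noise $E$.
Throughout, we assume
\begin{align}\label{eq:standing}
\mathrm{rank}\,S=d,\qquad 1\le d<\min\{N,D\}.
\end{align}
The rank condition is that of~\cite[Thm.~1]{sasfi}.
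The dimension condition holds in the setting $D\gg N$ of that paper whenever $\mathcal B_L$ is a nonzero proper subspace.
No further structure is imposed on $B$, $S$ or $E$ until Section~\ref{sec:case}.

Given $\eps>0$, we call $E$ \textit{admissible} if $\|W^{1/2}E\|_2\le\eps$.
The signal level and the noise-to-signal ratio are
$$s:=\sigma_d(W^{1/2}BS),\qquad \rho:=\eps/s .$$

\subsection{Soft projectors and DeePC}
For $\delta>0$, the soft projector is
\begin{align}\label{eq:soft}
\begin{split}
\tilde P_H^W&=H(H^\top WH+\delta I)^{-1}H^\top\\
&=W^{-1}-\delta\,(\delta W+WHH^\top W)^{-1}.
\end{split}
\end{align}
Unconstrained DeePC minimizes $\|Hg-r\|_W^2+\delta\|g\|_2^2$ and returns $w^\star_{\rm DeePC}=Hg^\star=\tilde P_H^WWr$.
The bound of~\cite[Thm.~1]{sasfi} is $\|\tilde P_H^W-P_B^W\|_2\le\gamma(\delta)$, where
\begin{align}\label{eq:gamma}
\begin{split}
\gamma(\delta)={}&\kappa(W)\frac{2\|S\|_2\|E\|_2+\|E\|_2^2}{\sigma_{\min}^2(W^{1/2}H)+\delta}\\
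&+\frac{\delta\|W^{-1}\|_2}{\sigma_{\min}(B^\top WBSS^\top)+\delta}
\end{split}
\end{align}
and $\kappa(W)=\|W\|_2\|W^{-1}\|_2$.

\section{Worst-case analysis of soft projections}\label{sec:soft}
\subsection{Exact approximation error}
Let $t_1=t_1(\delta)$ be the positive solution of
\begin{align}\label{eq:t1}
s^2t^2=\eps^2+\frac{\delta t}{1+t}.
\end{align}
It exists and is unique, because the right-hand side divided by $t^2$ decreases strictly from $\infty$ to $0$.
Set $\delta_0:=(s-\eps)(\eps+\sqrt{\eps s})$ and $x_+:=\max\{x,0\}$, and define
$$
\nu(\delta):=\frac{\eps^2}{\eps^2+\delta},\quad
\beta(\delta):=\begin{cases}
t_1(\delta), & \delta\le\delta_0,\\[1mm]
\dfrac{\delta}{\delta+(s-\eps)_+^2}, & \delta>\delta_0 .
\end{cases}
$$
Our main result is the following.

\begin{thm}\label{thm:main}
Fix $W\succ0$, $\eps,\delta>0$, and any $B,S$ satisfying~\eqref{eq:standing}. Then
$$\max_{E\text{ admissible}}|\tilde P_H^W-P_B^W|_W=\Gamma(\delta):=\max\{\nu(\delta),\beta(\delta)\}.$$
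Moreover, $\beta(\delta)\le\rho+\delta/s^2$, and every admissible $E$ satisfies
\begin{align}\label{eq:newbound}
\|\tilde P_H^W-P_B^W\|_2\le\|W^{-1}\|_2\,\Gamma(\delta).
\end{align}
\end{thm}

The term $\nu$ is the largest gain that noise can create in a direction outside the behavior.
The term $\beta$ accounts for shrinkage and rotation of the behavior itself.
They govern opposite ends of the spectrum of the error, so they combine through a maximum rather than a sum.
The equality holds for each fixed nominal data matrix.
Hence $\|S\|_2$, the system order and the dimensions have no effect on the worst case beyond their effect on $s$ and $\eps$.

The next result compares~\eqref{eq:newbound} with~\eqref{eq:gamma} on each data set.

\begin{cor}\label{cor:compare}
Let $E\neq0$ and $\eps=\|W^{1/2}E\|_2$. Then
$$\|W^{-1}\|_2\,\Gamma(\delta)<\gamma(\delta)\quad\text{for all }\delta>0.$$
If $\rho\le1$, then for all $\delta>0$ also
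$$\frac{\gamma(\delta)}{\|W^{-1}\|_2}\ge\frac{2\sqrt\rho}{1+\sqrt\rho}\ge\sqrt\rho .$$
\end{cor}

When $W$ is not a multiple of $I$, passing to the spectral norm in~\eqref{eq:newbound} can be conservative.
The available noise bound may also be unrelated to $W$.
Both losses can be removed at the price of a less explicit formula.

\begin{thm}\label{thm:general}
Fix $W,\Phi\succ0$, $\delta>0$, and $B,S$ satisfying~\eqref{eq:standing}. Define
\begin{align*}
G_\theta&:=\theta^{-1}BSS^\top B^\top+(1-\theta)^{-1}\Phi,\\
\Delta_\theta&:=W^{-1}-P_B^W-\delta\,(\delta W+WG_\theta W)^{-1},
\end{align*}
and $\Theta:=\{\theta>1:\delta W^{-1}+G_\theta\succ0\}$. Then
\begin{multline*}
\max_{EE^\top\preceq\Phi}\|\tilde P_H^W-P_B^W\|_2\\
=\max\Big\{\inf_{0<\theta<1}\lmax(\Delta_\theta),\ \inf_{\theta\in\Theta}\lmax(-\Delta_\theta)\Big\}.
\end{multline*}
\end{thm}

With $\Phi$ a multiple of $I$, this is the exact worst case of the quantity bounded by~\eqref{eq:gamma}, given a bound on $\|E\|_2$.

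\subsection{Optimal regularization}
The trade-off between $\nu$ and $\beta$ can be resolved explicitly.

\begin{cor}\label{cor:tuning}
Let $\rho<1$, and let $t_\star<\sqrt2\rho$ be the positive root of $t^2(1+t)=2\rho^2$.
\begin{enumerate}
\item The unique minimizer of $\Gamma$ is $\delta_\star=\eps^2(1-t_\star)/t_\star$, and $\Gamma(\delta_\star)=t_\star$.
\item Every $\delta>0$ with $|\delta-\eps s/\sqrt2|\le\eps^2$ satisfies $\Gamma(\delta)\le\sqrt2\rho$.
\item Let $\rho<1/2$, let $E$ be admissible, and let $h$ be the smallest singular value of $W^{1/2}H$ that exceeds $\eps$. Then $\delta=\eps h/\sqrt2$ gives $|\tilde P_H^W-P_B^W|_W\le\sqrt2\rho$.
\item If $d+2\le\min\{N,D\}$, there is one admissible $E$ such that $|\tilde P_H^W-P_B^W|_W\ge t_\star$ for all $\delta>0$.
\end{enumerate}
\end{cor}

The guarantee therefore improves from at least $\sqrt\rho$ to at most $\sqrt2\rho$.
The rule in item 3) needs the noise level, but neither $s$ nor the order.
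Under its dimension condition, item 4) shows that no data-dependent choice of $\delta$ can guarantee less than $t_\star$.
For $\eps=\|W^{1/2}E\|_2<s$ and $\delta$ as in item 2), we obtain, in the variables of~\eqref{eq:gamma},
$$\|\tilde P_H^W-P_B^W\|_2\le\|W^{-1}\|_2\sqrt{2\kappa(W)}\,\frac{\|E\|_2}{\sigma_d(S)} .$$

\subsection{Comparison with arbitrary estimators}
We now ask how much any other use of the data could gain.
Fix $W$, $s$, $\eps$ and $1\le d<\min\{N,D\}$.
An \textit{estimator} is any map $H\mapsto X(H)\in\R^{N\times N}$, and it may depend on all these quantities.
Its \textit{risk} is the supremum of $|X(H)-P_B^W|_W$ over all admissible $E$ and all $B,S$ with $\sigma_d(W^{1/2}BS)\ge s$.
We call $X$ a \textit{subspace estimator} if $W^{1/2}X(H)W^{1/2}$ is always an orthogonal projector.

One subspace estimator is $X_{\rm svd}=W^{-1/2}\hat PW^{-1/2}$.
Here $\hat P$ projects orthogonally onto the span of the left singular vectors of $W^{1/2}H$ whose singular values exceed $\eps$.
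Define $\phi_\star\in(0,\pi/4]$ by $\sin2\phi_\star=\min\{2\rho,1\}$, and let $c:=\cos2\phi_\star$.

\begin{thm}\label{thm:minimax}
The smallest risk of any estimator is $\min\{\rho,1/2\}$. It is attained by
$$X_\star=c\,X_{\rm svd}+\tfrac12(1-c)\,W^{-1},$$
which uses $s$ and $\eps$ but not $d$.
If $\rho<1/2$, the smallest risk of a subspace estimator is $\sin\phi_\star>\rho$, and it is attained by $X_{\rm svd}$.
\end{thm}

Thus, for $\rho<1/2$, the tuned soft projector is within a factor $\sqrt2$ of optimal.
Some softening is also necessary for exact optimality, although the gain over $X_{\rm svd}$ is only of order $\rho^3$.
The bound on $X_{\rm svd}$ is a rectangular counterpart of the $\sin2\Theta$ theorem of Davis and Kahan~\cite{davis}.
The lower bounds combine the classical $2\times2$ extremal example for that theorem with the standard two-point argument of optimal recovery.

\section{Consequences for data-driven control}\label{sec:control}
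By~\eqref{eq:norm} and Theorem~\ref{thm:main}, unconstrained DeePC satisfies
$$\|w^\star_{\rm DeePC}-w^\star_{\mathcal B}\|_W\le\Gamma(\delta)\|r\|_W$$
for all admissible $E$, with equality for some $E$ and $r\neq0$.
This is a sharp counterpart of~\cite[Cor.~1]{sasfi}.

Two further controllers were proposed in~\cite{sasfi}.
They add either $\alpha\|(I-\tilde P_H)w\|_2^2$ or $(\hat\alpha/\delta)\,w^\top(I-\tilde P_H)w$ to the cost $\|w-r\|_W^2$.
For $W=I$ and without constraints, their solutions are $X_{\rm sq}r$ and $X_{\rm lin}r$, respectively, where
\begin{align*}
X_{\rm sq}&=\big(I+\alpha\delta^2(HH^\top+\delta I)^{-2}\big)^{-1},\\
X_{\rm lin}&=\big(I+\hat\alpha(HH^\top+\delta I)^{-1}\big)^{-1}.
\end{align*}
A filtering argument and simulations in~\cite{sasfi} suggest that the first is more robust.
We confirm this for the worst-case error at small $\rho$.

\begin{thm}\label{thm:control}
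Let $W=I$ and $\rho<1/2$, and fix $B,S$.
\begin{enumerate}
\item With $t_\circ:=\rho\big(\sqrt{2+\rho^2}-\rho\big)$,
$$\min_{\hat\alpha,\delta>0}\ \max_{\|E\|_2\le\eps}\|X_{\rm lin}-P_B\|_2=t_\circ .$$
\item For $\delta=\eps^2$, $\alpha=2+2(1/\rho-1)^2$ and $\|E\|_2\le\eps$,
\begin{align*}
\|X_{\rm sq}-P_B\|_2&\le\sin\phi_\star+\frac{2\rho^2}{1-2\rho+4\rho^2}\\
&\le\rho+4\rho^2 .
\end{align*}
\item If $\rho\le0.08$, then $\rho+4\rho^2<t_\circ<t_\star$.
\end{enumerate}
\end{thm}

For $\rho\le0.08$, the squared penalty therefore has a smaller worst-case error than every fixed tuning of DeePC or of $X_{\rm lin}$.
As $\rho\to0$, the ratio of its risk to the minimax risk tends to $1$.
For the other two, optimally tuned, this ratio tends to $\sqrt2$.

\section{Case study}\label{sec:case}
In control, the columns of $H$ are usually the consecutive length-$L$ windows of one measured signal.
We show that this Hankel structure does not remove the worst cases.
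Consider the single-input single-output systems of order $n$
\begin{align}\label{eq:delay}
y_t=k\,u_{t-n},\qquad k\ne0 .
\end{align}

\begin{prop}\label{prop:hankel}
Let $W=I$, $0\le n<L$, $D=6L+1$ and $s,\eps,\delta>0$.
Restrict $BS$ to Hankel matrices of trajectories of systems~\eqref{eq:delay} with $\sigma_d(BS)=s$.
Restrict $E$ to admissible Hankel matrices of noise sequences added to $u$ and $y$.
Then the largest error of $\tilde P_H$ is still $\Gamma(\delta)$, and the smallest risks in Theorem~\ref{thm:minimax} are unchanged.
\end{prop}
\begin{proof}
Only the lower bounds need proof.
For $A\in\R^{2\times2}$ and $\xi\in\R$, define a signal on $t=1,\dots,7L$ by
$$\begin{bmatrix}u_{2L}&u_{4L}\\ y_{2L+n}&y_{4L+n}\end{bmatrix}=A$$
and, if $n\ge1$, by $y_n=u_{7L-n+1}=\xi$. All other samples are zero.

Group the rows of its Hankel matrix by position in the window.
The groups are the pairs $(u_i,y_{i+n})$ for $i\le L-n$, the single rows $u_i$ for $i>L-n$, and the single rows $y_i$ for $i\le n$.
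The two columns of $A$ and the two samples $\xi$ are more than $L$ steps apart, so each window is supported in one group.
Up to permutations and zero columns, the Hankel matrix is therefore block diagonal.
It has $L-n$ blocks $A$, $n$ blocks $[\,e_1^\top A\ \ \xi\,]$, and $n$ blocks $[\,e_2^\top A\ \ \xi\,]$.

Let $M_0\in\R^{2\times2}$ have rank one, norm $s$, and column space spanned by $[1\ \ k]^\top$.
The choice $(A,\xi)=(M_0,s)$ gives a trajectory of~\eqref{eq:delay}.
Its Hankel matrix has rank $L+n=d$ and $\sigma_d=s$.
The choice $(A,\xi)=(E_0,0)$ gives a noise matrix of norm $\|E_0\|_2$.
The error $\tilde P_H-P_B$ is then block diagonal and contains the error of the $2\times2$ problem $(M_0,E_0)$.
By Theorem~\ref{thm:main}, the latter has norm $\Gamma(\delta)$ for some admissible $E_0$.

For Theorem~\ref{thm:minimax}, apply the construction to the two $2\times2$ instances in its proof, which have $k=\pm\tan\phi_\star$.
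They produce the same $H$, and the lower bound argument applies in any one of the $2\times2$ blocks.
\end{proof}

Table~\ref{tab:values} evaluates the formulas of this paper at three noise levels.

\begin{table}
\centering
\begin{tabular}{l|c|c|c}
$\rho$ (equal to the minimax risk) & $0.001$ & $0.01$ & $0.1$\\
\hline\hline
$\gamma(\delta)$ of~\cite{sasfi}, lower bound & $0.06131$ & $0.1818$ & $0.4805$\\
DeePC, exact value $t_\star$ & $0.001413$ & $0.01404$ & $0.1329$\\
$X_{\rm lin}$, exact value $t_\circ$ & $0.001413$ & $0.01404$ & $0.1318$\\
$X_{\rm sq}$, upper bound & $0.001002$ & $0.01020$ & $0.1243$
\end{tabular}
\caption{The earlier guarantee and the tuned worst-case errors for $W=I$, rounded to four significant digits.}
\label{tab:values}
\end{table}

\section{Conclusion}
We computed the worst-case error of soft projectors under bounded noise.
For $\rho<1$, the formula gives the optimal regularization weight and reduces the earlier guarantee from order $\sqrt\rho$ to order $\rho$.
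We also found the minimax error.
In the unconstrained, unweighted case, the squared penalty of~\cite{sasfi} reaches it to first order, while DeePC does not.
Sharp results for constrained control and for the projected regularizer of~\cite{bridging} are not obtained here and remain to be studied.

\section*{Appendix}
\subsection{Two lemmas}
We use the strict S-lemma~\cite[Sec.~2.6.3]{boyd}.
Let $f_0,f_1$ be real quadratic forms, with $f_1$ positive at some point.
Then $f_0(v)>0$ for all $v\neq0$ with $f_1(v)\ge0$ if and only if $f_0-\tau f_1$ is positive definite for some $\tau\ge0$.
Since definiteness is an open condition, we may take $\tau>0$.
Step (b) below is a version of Petersen's lemma~\cite{petersen,bisoffi}.

\begin{lemma}\label{lem:S}
Let $M\in\R^{N\times D}$ have rank less than $D$.
Let $K,\Phi\succ0$, let $A$ be symmetric, and let $Z$ be invertible.
Put $H=M+E$, $G_\theta=MM^\top/\theta+\Phi/(1-\theta)$, and $\Delta(G)=A-Z^\top(K+G)^{-1}Z$. Then
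\begin{align*}
\max_{EE^\top\preceq\Phi}\lmax(\Delta(HH^\top))&=\inf_{0<\theta<1}\lmax(\Delta(G_\theta)),\\
\max_{EE^\top\preceq\Phi}\lmax(-\Delta(HH^\top))&=\inf_{\theta\in\Theta}\lmax(-\Delta(G_\theta)),
\end{align*}
where $\Theta=\{\theta>1:K+G_\theta\succ0\}$.
\end{lemma}
\begin{proof}
The noise matrices are $E=\Phi^{1/2}F$ with $\|F\|_2\le1$, so the maxima exist by compactness.
Write $R(G)=(K+G)^{-1}$.
For $t\in\R$, the conditions $\Delta(G)\prec tI$ and $-\Delta(G)\prec tI$ have the forms $R(G)\succ Y$ and $R(G)\prec Y$, with $Y$ symmetric and independent of $G$.
It thus suffices to prove two equivalences for each symmetric $Y$.

(a) \textit{$R(HH^\top)\succ Y$ for all $E$ if and only if $R(G_\theta)\succ Y$ for some $\theta\in(0,1)$.}
For any matrix $C$ with $N$ rows, regularized least squares gives
\begin{align}\label{eq:var}
x^\top R(CC^\top)x=\min_g\ \|x-Cg\|_{K^{-1}}^2+\|g\|_2^2 .
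\end{align}
For fixed $g$, the vector $z=Fg$ ranges over the ball $\|z\|_2\le\|g\|_2$.
Hence the first statement says that
$$f_0=\|x-Mg-\Phi^{1/2}z\|_{K^{-1}}^2+\|g\|_2^2-x^\top Yx$$
is positive at all $(x,g,z)\ne0$ with $f_1=\|g\|_2^2-\|z\|_2^2\ge0$.
By the S-lemma, this holds if and only if
$$\|x-Mg-\Phi^{1/2}z\|_{K^{-1}}^2+\theta\|g\|_2^2+(1-\theta)\|z\|_2^2-x^\top Yx$$
is positive definite for some $\theta=1-\tau<1$.
Taking $x=z=0$ and $0\neq g\in\ker M$ forces $\theta>0$.
By~\eqref{eq:var} with $C=[\,M/\sqrt\theta\ \ \Phi^{1/2}/\sqrt{1-\theta}\,]$, definiteness is equivalent to $R(G_\theta)\succ Y$.

(b) \textit{$R(HH^\top)\prec Y$ for all $E$ if and only if $R(G_\theta)\prec Y$ for some $\theta\in\Theta$.}
Both statements imply $Y\succ0$, so we assume this.
The first then reads $K+HH^\top\succ Y^{-1}$ for all $E$.
For fixed $x$, the vector $z=E^\top x$ ranges over all $z$ with $f_1=x^\top\Phi x-\|z\|_2^2\ge0$.
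So the first statement says that
$$f_0=\|M^\top x+z\|_2^2+x^\top(K-Y^{-1})x$$
is positive at all $(x,z)\neq0$ with $f_1\ge0$.
Equivalently, $f_0-\tau f_1$ is positive definite for some $\tau>0$.
Minimizing over $z$ turns this into
$$K+\frac{\tau}{1+\tau}MM^\top-\tau\Phi\succ Y^{-1}.$$
With $\theta=1+1/\tau$, this is $K+G_\theta\succ Y^{-1}$, which is the second statement.
\end{proof}

Theorem~\ref{thm:general} follows from~\eqref{eq:soft} and Lemma~\ref{lem:S} with $M=BS$, $K=\delta W^{-1}$, $Z=\sqrt\delta\,W^{-1}$ and $A=W^{-1}-P_B^W$.

For the other results, put $M=W^{1/2}BS$, and let $P$ be the orthogonal projector onto its column space. Then
$$W^{1/2}(\tilde P_H^W-P_B^W)W^{1/2}=\tilde P_{M+W^{1/2}E}-P .$$
In proving statements about $|\cdot|_W$, we may therefore assume $W=I$, so that $H=M+E$ and $\|E\|_2\le\eps$.

\begin{lemma}\label{lem:scalar}
Let $W=I$, $0<a\le b$, and $X=I-a(HH^\top+bI)^{-1}$.
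Let $e_\pm$ be the maximum of $\lmax(\pm(X-P))$ over $\|E\|_2\le\eps$. Then
\begin{align*}
e_+&=1-\frac a{b+\eps^2},\\
e_-&=\inf_{0<\mu<b}\max\Big\{\frac a{b-\mu}-1,\ \frac a{b+\eta(\mu)}\Big\},
\end{align*}
where $\eta(\mu):=s^2\mu/(\mu+\eps^2)-\mu$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:S} with $K=bI$, $\Phi=\eps^2I$, $Z=\sqrt aI$ and $A=I-P$.
On $\ker P\neq\{0\}$ and on the range of $P$, the eigenvalues of $\Delta(G_\theta)$ are, respectively,
$$1-\frac{a}{b+\frac{\eps^2}{1-\theta}}\quad\text{and}\quad
\frac{-a}{b+\frac{\sigma_i^2(M)}\theta+\frac{\eps^2}{1-\theta}},\quad i\le d.$$
For $\theta\in(0,1)$, only the first is positive, and it decreases to the stated $e_+$ as $\theta\to0$.
For $\theta>1$, put $\mu=\eps^2/(\theta-1)$.
Then $1/\theta=\mu/(\mu+\eps^2)$, and $\theta\in\Theta$ if and only if $\mu<b$.
The most negative eigenvalue of the second kind has $i=d$, which gives $e_-$.
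\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Take $a=b=\delta$ in Lemma~\ref{lem:scalar}, so that $X=\tilde P_H$ and $e_+=\nu(\delta)$.
The worst-case error is $\max\{e_+,e_-\}$, and we must show $e_-=\beta(\delta)$.
Substitute $\mu=\mu(t):=\delta t/(1+t)$, which increases from $0$ to $\delta$ for $t\in(0,\infty)$.
Then $e_-=\inf_{t>0}\max\{t,\psi(t)\}$, where
$$\psi(t)=\frac{\delta}{\delta+\eta(\mu(t))}=\frac{1+t}{1+s^2t/(\mu(t)+\eps^2)} .$$
The last expression shows that
\begin{align}\label{eq:equiv}
\psi(t)\le t\iff s^2t^2\ge\eps^2+\mu(t)\iff t\ge t_1,
\end{align}
and that $\psi(t_1)=t_1$. In particular, $e_-\le t_1$.

If $\eps\ge s$, then $\delta_0\le0$ and $\beta=1$.
Also $\eta<0$, so $\psi>1$, and $\psi(t)\to1$ as $t\to0$. Hence $e_-=1$.

Now let $\eps<s$.
Since $\eta'(\mu)=s^2\eps^2/(\mu+\eps^2)^2-1$, the function $\eta$ increases up to $\mu_0=\eps(s-\eps)$ and decreases afterwards, with $\eta(\mu_0)=(s-\eps)^2$.
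From $\mu(t_1)=s^2t_1^2-\eps^2$ and~\eqref{eq:equiv} at $t=\sqrt\rho$, we get
\begin{align}\label{eq:regime}
\mu(t_1)\le\mu_0\iff t_1\le\sqrt\rho\iff\delta\le\delta_0 .
\end{align}
If $\delta\le\delta_0$, then $\psi$ decreases on $(0,t_1]$.
So $\max\{t,\psi(t)\}\ge t_1$ for all $t$, and $e_-=t_1$.
If $\delta>\delta_0$, then $\mu(t_0)=\mu_0$ for some $t_0<t_1$.
This point minimizes $\psi$ globally, and $\psi(t_0)>t_0$ by~\eqref{eq:equiv}.
So $e_-=\psi(t_0)=\delta/(\delta+(s-\eps)^2)$.

Finally,~\eqref{eq:t1} gives $t_1\ge\rho$, and hence $s^2t_1\le\eps^2/t_1+\delta\le\eps s+\delta$.
Therefore $\beta\le t_1\le\rho+\delta/s^2$.
Inequality~\eqref{eq:newbound} follows from $\|X\|_2\le\|W^{-1}\|_2|X|_W$. \hfill\QED

\subsection{Proof of Corollary~\ref{cor:compare}}
Here $W$ is general.
We have $\|W\|_2^{1/2}\|E\|_2\ge\eps$ and $\|W\|_2^{1/2}\|S\|_2\ge s$.
By~\eqref{eq:standing} and Weyl's inequality, $\sigma_{\min}(W^{1/2}H)\le\eps$.
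Since $s^2$ is an eigenvalue of $B^\top WBSS^\top$, the smallest singular value of this matrix is at most $s^2$. Thus
$$\frac{\gamma(\delta)}{\|W^{-1}\|_2}\ge\gamma_0:=\frac{2s\eps+\eps^2}{\eps^2+\delta}+\frac\delta{s^2+\delta}>\nu(\delta).$$

If $\eps\ge s$, then $\gamma_0>1=\beta$.
If $\eps<s$, then $\gamma_0>(2s\eps+\delta)/(s^2+\delta)$, and it suffices to show $(s^2+\delta)\beta\le\delta+2s\eps$.
For $\delta>\delta_0$, this follows from $(s^2+\delta)\beta=\delta+\beta(2s\eps-\eps^2)$ and $\beta\le1$.
For $\delta\le\delta_0$, equation~\eqref{eq:t1} gives
$$(s^2+\delta)t_1=\delta+\eps^2/t_1+t_1\mu(t_1).$$
Each of the last two terms is at most $s\eps$, by $t_1\ge\rho$ and~\eqref{eq:regime}.

For the second claim, let $\rho\le1$ and $x=\delta/s^2$. Then
$$\gamma_0\ge\frac\rho{\rho+x}+\frac x{1+x}=1-\frac{x(1-\rho)}{(\rho+x)(1+x)}\ge\frac{2\sqrt\rho}{1+\sqrt\rho},$$
because $(\rho+x)(1+x)\ge x(1+\sqrt\rho)^2$. \hfill\QED

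\subsection{Proof of Corollary~\ref{cor:tuning}}
1) Since $\rho(1+\sqrt\rho)\ge2\rho^2$, we have $t_\star\le\sqrt\rho<1$.
Substitution gives $\nu(\delta_\star)=t_1(\delta_\star)=t_\star$, so $\beta(\delta_\star)=t_\star$ by~\eqref{eq:regime}.
The function $\nu$ is strictly decreasing.
The function $\beta$ is strictly increasing, because both branches are and both equal $\sqrt\rho$ at $\delta_0$.
Hence $\delta_\star$ is the unique minimizer.

2) With $t=\sqrt2\rho$, the hypothesis reads $\eps^2(1/t-1)\le\delta\le\eps^2(1/t+1)$.
The left inequality gives $\nu\le t$.
The right one gives $\eps^2+\mu(t)\le2\eps^2=s^2t^2$, so $\beta\le t_1\le t$ by~\eqref{eq:equiv}.

3) Take $W=I$. For $\rho<1/2$, Weyl's inequality gives
\begin{align}\label{eq:gap}
\sigma_d(H)\ge s-\eps>\eps\ge\sigma_{d+1}(H).
\end{align}
So $h=\sigma_d(H)$ and $|h-s|\le\eps$, and item 2) applies.
The dependence of $\delta$ on $E$ is harmless, since Theorem~\ref{thm:main} bounds the error for every pair $(\delta,E)$.

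4) Take $W=I$. In its singular bases, $M=\diag(\Sigma',M_0,0)$, where $\Sigma'$ has size $d-1$ and $M_0=\diag(s,0)$.
Lemma~\ref{lem:scalar} in dimension two gives an admissible $E_0$ with $\lmax(e_1e_1^\top-\tilde P_{M_0+E_0})=t_\star$ at $\delta=\delta_\star$.
Let $E=\diag(0,E_0,\eps,0)$.
For $\delta\ge\delta_\star$, the $2\times2$ block has error at least $t_\star$, since a soft projector decreases in the semidefinite order as $\delta$ grows.
For $\delta\le\delta_\star$, the block $\eps$ has error $\nu(\delta)\ge t_\star$. \hfill\QED

\subsection{Proof of Theorem~\ref{thm:minimax}}
Take $W=I$.

\textit{Lower bounds.}
Let $v_\pm=[\cos\phi_\star\ \ \pm\sin\phi_\star]^\top$ and
$$M_\pm=s\,\diag(v_\pm v_\pm^\top,I_{d-1},0)\in\R^{N\times D}.$$
The projectors $P_\pm$ onto their column spaces satisfy $\|P_+-P_-\|_2=\sin2\phi_\star$.
The matrix $H=(M_++M_-)/2$ is at distance $(s/2)\sin2\phi_\star\le\eps$ from both $M_+$ and $M_-$, so either could have generated it.
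By the triangle inequality, $X(H)$ is at distance at least $\frac12\sin2\phi_\star=\min\{\rho,1/2\}$ from $P_+$ or from $P_-$.

Suppose that $X=X(H)$ is an orthogonal projector.
Then $J_X=2X-I$ and $J_\pm=2P_\pm-I$ are orthogonal matrices, and $(J_++J_-)e_1=2ce_1$. Hence
$$\sum_\pm\|(J_X-J_\pm)e_1\|_2^2=4-4c\,e_1^\top J_Xe_1\ge8\sin^2\phi_\star ,$$
so $\|X-P_\pm\|_2\ge\sin\phi_\star$ for one of the signs.

\textit{Upper bounds.}
If $\rho\ge1/2$, then $X_\star=I/2$, whose error is $1/2$.
Let $\rho<1/2$, and let $M=U\Sigma V^\top$ be a compact SVD with $\sigma_d(M)\ge s$.
The gap~\eqref{eq:gap} holds for $H_\tau=M+\tau E$ for all $\tau\in[0,1]$.
So the leading $d$-dimensional left and right singular subspaces of $H_\tau$ vary continuously with $\tau$, and $\hat P$ projects onto the left one at $\tau=1$.

Let $\hat U,\hat V$ be orthonormal bases of these subspaces, and let $\hat U_\perp$ complete $\hat U$ to an orthogonal matrix.
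Let $\phi_1$ and $\phi_2$ be their largest principal angles with the column spaces of $U$ and $V$.
From $\hat U_\perp^\top H_\tau\hat V=0$ we get
$$\eps\ge\|(\hat U_\perp^\top U)\,\Sigma\,(V^\top\hat V)\|_2\ge s\sin\phi_1\cos\phi_2 .$$
Transposing $H_\tau$ gives $\eps\ge s\sin\phi_2\cos\phi_1$.
Thus $\phi=\max\{\phi_1,\phi_2\}$ satisfies $\sin2\phi\le2\rho<1$.
Since $\phi$ is continuous in $\tau$ and vanishes at $\tau=0$, it stays in $[0,\phi_\star]$. Therefore
\begin{align}\label{eq:svd}
\|\hat P-P\|_2\le\sin\phi_\star .
\end{align}

Finally, put $J=2P-I$ and $\hat J=2\hat P-I$, so that $2(X_\star-P)=c\hat J-J$.
From $J^2=\hat J^2=I$, we obtain
$$(c\hat J-J)^2=(1-c)^2I+c(\hat J-J)^2 .$$
By~\eqref{eq:svd}, $\|\hat J-J\|_2^2\le2(1-c)$.
Hence $4\|X_\star-P\|_2^2\le1-c^2=4\rho^2$. \hfill\QED

\subsection{Proof of Theorem~\ref{thm:control}}
1) The map $X_{\rm lin}$ is the matrix $X$ of Lemma~\ref{lem:scalar} with $a=\hat\alpha$ and $b=\hat\alpha+\delta$.
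The number $t_\circ<1$ is the positive root of $t^2=2\rho^2(1-t)$.
Suppose that $\max\{e_+,e_-\}<t<1$.
Then, for some $\mu\in(0,b)$, the numbers $p=b-\mu$ and $v=\mu+\eps^2$ satisfy
$$p+v<\frac a{1-t},\qquad p>\frac a{1+t},\qquad p+\frac{s^2\mu}v>\frac at .$$
Since $v^2\ge4\mu\eps^2$, we have $s^2\mu/v\le\ell v$ with $\ell=1/(4\rho^2)>1$. Hence
$$\frac at<\ell(p+v)-(\ell-1)p<\frac{\ell a}{1-t}-\frac{(\ell-1)a}{1+t}.$$
This simplifies to $2\rho^2(1-t)<t^2$, that is, $t>t_\circ$.
So the worst-case error is at least $t_\circ$.

For attainment, take $\hat\alpha=\eps^2(1-t_\circ^2)/t_\circ$ and $\delta=\eps^2t_\circ$, so that $b=\eps^2/t_\circ$.
Then $e_+=t_\circ$, and both terms in the formula for $e_-$ equal $t_\circ$ at $\mu=\eps^2$.

2) Put $x_0=2\eps^2$ and $x_1=(s-\eps)^2+\eps^2$, so that $\alpha\delta^2=x_0x_1$.
On an eigenvector of $HH^\top+\delta I$ with eigenvalue $x$, the matrix $X_{\rm sq}$ has eigenvalue $x^2/(x^2+x_0x_1)$.
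By~\eqref{eq:gap}, $x\ge x_1$ on the range of $\hat P$ and $x\le x_0$ on its kernel. Therefore
$$\|X_{\rm sq}-\hat P\|_2\le\frac{x_0}{x_0+x_1}=\frac{2\rho^2}{1-2\rho+4\rho^2}\le\frac83\rho^2 .$$
Adding~\eqref{eq:svd} gives the first inequality.
For the second, note that $\sin^2\phi_\star=\rho^2/\cos^2\phi_\star\le2\rho^2$.
So $\sin^2\phi_\star=\rho^2+\sin^4\phi_\star\le\rho^2+4\rho^4$, and $\sin\phi_\star\le\rho+2\rho^3\le\rho+\rho^2$.

3) We have $t_\circ\ge\sqrt2\rho-\rho^2$, which exceeds $\rho+4\rho^2$ for $\rho\le0.08$.
Also $t_\star^2=2\rho^2/(1+t_\star)>2\rho^2(1-t_\star)$, so $t_\star>t_\circ$. \hfill\QED

\end{document}
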